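# The One-Third Barrier for Incremental Gauss–Newton Methods at Folds with Positive Curvature Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Liu, Liu and Luo proved that the incremental Gauss–Newton (IGN) method converges superlinearly near a non-degenerate root. This paper studies what remains when the root is singular. We consider a smooth square system with a simple fold to whose curvature all batches of equations contribute with the same sign, and we start near the root in a cone around the null direction. Newton's method then has convergence factor $1/2$ per epoch. We prove that cyclic IGN with $m\ge2$ batches converges linearly with a strictly smaller factor. The best possible factor solves $\rho+2\rho^{1+1/m}=1$ and tends to $1/3$, and no order that visits each batch once per epoch beats $1/3$. Without the sign condition, IGN can diverge from every point at which Newton's method is defined and converges. For the discrete Chandrasekhar H-equation, started from the all-ones vector, we obtain matching bounds with dimension-free constants at and near the critical parameter. There the lower bound extends to all first-order incremental methods whose iterates are certified, by convexity and monotonicity, to lie below the solution.

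## 1 Introduction

We consider a square system of nonlinear equations

$$f(x)=0,\qquad f=(f_1,\dots,f_n)^\top,\quad x\in\mathbb R^n. \tag{1}$$

Newton's method, which coincides here with the Gauss–Newton (GN) method, linearizes all equations at one point. The IGN method of Zhou et al. [19] stores a separate linearization of each equation, and refreshes one equation or one mini-batch per iteration. If the Jacobian is $\nu$-Hölder continuous and nonsingular at the root, they prove local order $1+\nu$ per epoch for every batch size. This is also the order of GN.

Their convergence region shrinks to a point as the Jacobian becomes singular. This limit is close to one of their own experiments, which solves Chandrasekhar's H-equation at $c=1-10^{-5}$, next to the singular value $c=1$. The behavior of Newton's method at such roots is classical: it converges linearly with factor $1/2$ [4, 8, 17]. It is natural to ask whether the guarantee for IGN extends to these roots, and whether stale linearizations help or hurt there.

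In this work, we answer these questions for simple folds, the generic singular roots. The answer depends on *curvature weights*, which give the share of each batch in the second derivative along the null direction.

- **Exact rate.** For positive weights and starting points in a small cone, cyclic IGN converges Q-linearly per epoch. With $m\ge2$ batches the factor lies in $[\rho_m,1/2)$, where $\rho_m+2\rho_m^{1+1/m}=1$. Equal weights attain $\rho_m$, which decreases to $1/3$.
- **Lower bound.** In the same setting, refreshing batches of total weight $W$ leaves at least a fraction $3^{-1-W}$ of the initial error. This holds for every order, including adaptive and random ones.
- **Divergence.** With weights of both signs, there are quadratic systems in four unknowns on which GN converges from every point outside a hyperplane, while IGN diverges from all these points.
- **The H-equation.** Starting from the all-ones vector, cyclic IGN reaches mean error $\varepsilon\ge\sqrt{1-c}$ in $\ln(1/\varepsilon)/\ln(1/\rho)+O(1)$ epochs, where $1/3<\rho\le1/3+3/n$. GN needs $\log_2(1/\varepsilon)+O(1)$. No certified method (Definition 1) is more accurate than IGN run in the same order.

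**Paper Organization.** Section 2 fixes the setting. Section 3 gives the rate, the lower bound and the counterexample. Section 4 treats the H-equation. Section 5 discusses related work, and Section 6 concludes. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notations

We write $g_i=\nabla f_i$, $J$ for the Jacobian, and $\|\cdot\|$ for the Euclidean and spectral norms. Inequalities between vectors or matrices are entrywise, and $\mathbf 1$ is the all-ones vector.

The equations are partitioned into batches $\mathcal S_1,\dots,\mathcal S_m$. An *order* is any sequence $i_0,i_1,\dots$ in $\{1,\dots,m\}$. The *cyclic* order is $i_t=(t\bmod m)+1$. The iterations are grouped into consecutive *epochs* of length $m$.

The method starts from $z_b^0=x^0$ for all $b$. At iteration $t$ it computes $x^{t+1}$ from

$$f_i(z_b^t)+g_i(z_b^t)^\top(x^{t+1}-z_b^t)=0\qquad(i\in\mathcal S_b,\ 1\le b\le m). \tag{2}$$

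It then sets $z_{i_t}^{t+1}=x^{t+1}$ and keeps the other stored points. The iteration is *well defined* if the matrix in (2) is nonsingular. In cyclic order, this is the method of [19] applied to a square system. We call it IGN for all batch sizes, and $m=1$ gives GN.

### 2.2 Assumptions

The first assumption replaces the non-degeneracy condition of [19].

**Assumption 1 (simple fold).** The map $f$ is $C^3$ near a root $x^*$, and $J(x^*)$ has rank $n-1$. Its right and left null vectors $v$ and $w$ satisfy $\sum_iw_i\,v^\top\nabla^2f_i(x^*)v\ne0$.

We take $\|v\|=1$ and scale $w$ so that this sum equals $2$. The curvature weights of the equations and of the batches are

$$\alpha_i=\tfrac12w_i\,v^\top\nabla^2f_i(x^*)v,\qquad a_b=\sum_{i\in\mathcal S_b}\alpha_i .$$

They sum to one, and they are unchanged by affine changes of variables and by rescaling equations.

**Assumption 2 (positive weights).** We have $a_{\min}:=\min_ba_b>0$.

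This assumption is automatic for GN. We decompose $x-x^*=s(x)v+y(x)$ with $y(x)\perp v$. The total weight refreshed before iteration $t$ is

$$W_t=\sum_{j=0}^{t-1}a_{i_j}.$$

If every epoch visits each batch once, then $W_{Tm}=T$.

## 3 The Incremental Gauss–Newton Method at a Fold

We first reduce IGN to a scalar iteration with memory, and then transfer the properties of that iteration to (1).

### 3.1 The Reduced Iteration

Consider the system in the unknowns $(s,y_1,\dots,y_{n-1})$ given by

$$f_i=\kappa_is^2+y_i\quad(i<n),\qquad f_n=\kappa_ns^2-\sum_{i<n}y_i,\qquad\text{where }\sum_i\kappa_i\ne0. \tag{3}$$

Its only root is the origin, a simple fold with $\alpha_i=\kappa_i/\sum_j\kappa_j$. Thus every weight vector occurs.

We call $\zeta^t=(s(z_1^t),\dots,s(z_m^t))$ the *table*. Adding the equations (2) shows that $s_t=s(x^t)$ obeys

$$s_{t+1}=\Phi(\zeta^t),\qquad \Phi(\zeta)=\frac{\sum_ba_b\zeta_b^2}{2\sum_ba_b\zeta_b},\qquad \zeta^{t+1}_{i_t}=s_{t+1}, \tag{4}$$

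with the other entries unchanged. The same iteration describes a general fold up to small relative errors.

**Lemma 1.** *Under Assumptions 1 and 2, there are $C_0,\eta_0>0$ with the following property. Suppose the stored points have $\zeta_b=s(z_b)>0$, and put*

$$M=\max_b\zeta_b,\qquad \eta=M+\max_b\|y(z_b)\|/M .$$

*If $\eta\le\eta_0$, then (2) has a unique solution $x^+$, and*

$$s(x^+)=\Phi(\zeta)e^{\epsilon}\ \text{ with }\ |\epsilon|\le C_0\eta,\qquad \|y(x^+)\|\le C_0\,s(x^+)^2 .$$

Let $\hat s_t$ be the solution of (4) with $\zeta^0=\mathbf 1$ and $\hat s_0=1$. Our lower bound comes from the potential

$$V(\zeta)=\sum_ba_b\ln\zeta_b+\frac23\cdot\frac{(\sum_ba_b\zeta_b)^2}{\sum_ba_b\zeta_b^2}.$$

**Lemma 2.** *Let the weights and the table $\zeta$ be positive. Obtain $\zeta'$ by replacing $\zeta_b$ with $\Phi(\zeta)$, and put $r=\zeta_b/\Phi(\zeta)$. Then*

$$V(\zeta')-V(\zeta)\ge-a_b\ln3+\frac{a_b}6(r-3)^2 .$$

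*Consequently, $\hat s_{t+1}\ge\frac12\,3^{-W_t}$ for every order and every $t\ge0$.*

For the cyclic order we can say more. Let $\rho_m\in(0,1)$ be the root of

$$\rho+2\rho^{1+1/m}=1 .$$

We have $\rho_1=1/2$, $\rho_2\approx0.432$ and $\rho_{10}\approx0.357$, and $\rho_m$ decreases to $1/3$.

**Proposition 1.** *For positive weights and the cyclic order, there is a unique number $\rho=\rho(a)>0$ such that*

$$\rho^{T+1}\le\hat s_{Tm+1}\le\rho^T\qquad\text{for all }T\ge0 .$$

*It satisfies*

$$\rho_m\le\rho(a)\le\min\Big\{\frac12,\ \frac13+\sum_ba_b^2\Big\}.$$

*Moreover, $\rho(a)=\rho_m$ for equal weights, and $\rho(a)<1/2$ whenever $m\ge2$.*

### 3.2 The Convergence Analysis

As in the theory of Newton's method [17], we start in a cone around the null direction.

**Theorem 1.** *Under Assumptions 1 and 2, there is $\theta>0$, depending only on $f$ and the batches, such that the following holds whenever $0<|s(x^0)|\le\theta$ and $\|y(x^0)\|\le\theta|s(x^0)|$.*

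*(a) For every order, IGN is well defined and*

$$\|x^{t+1}-x^*\|\ge3^{-1-W_t}\,\|x^0-x^*\|\qquad\text{for all }t\ge0 .$$

*(b) For the cyclic order, $x^t\to x^*$ and*

$$\lim_{t\to\infty}\frac{\|x^{t+m}-x^*\|}{\|x^t-x^*\|}=\rho(a).$$

Since $W_t\le t$, no order restores superlinear convergence. Combining Theorem 1 with Proposition 1 and system (3) gives the barrier in the title.

**Corollary 1.** *In the setting of Theorem 1, suppose every epoch visits each batch once, in any order. Then*

$$\|x^{Tm+1}-x^*\|\ge3^{-T-1}\|x^0-x^*\|\qquad\text{for all }T\ge0 .$$

*The factor $1/3$ per epoch cannot be replaced by a larger constant independent of $m$.*

An epoch of IGN uses as many component evaluations as one GN step. Hence, under Assumptions 1 and 2, every split into two or more batches gives a strictly better asymptotic rate per evaluation than GN.

### 3.3 The Role of the Sign Condition

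Assumption 2 cannot be removed from the convergence statement.

**Theorem 2.** *There is a nonempty open set of coefficients $\kappa\in\mathbb R^4$ for which system (3) has the following property. From every starting point with $s\ne0$, GN converges to the root with factor $1/2$. From every such point, cyclic IGN with one equation per batch is well defined and satisfies $\|x^t\|\to\infty$.*

The hyperplane $s=0$ is exactly the set where the Jacobian of (3) is singular, so neither method can start there.

## 4 The Extension to the H-Equation

The cone in Theorem 1 depends on the system. For the H-equation we can remove this dependence and also cover nearly singular roots.

We use the same discretization as [19]. For $c\in(0,1]$, let $f(x)=x-P^c(x)$, where

$$P^c_i(x)=\frac1{1-c(Kx)_i},\qquad K_{ij}=\frac1{2n}\,\frac{\mu_i}{\mu_i+\mu_j},\qquad\mu_i=\frac{i-1/2}{n}.$$

Let $h^c$ be the least positive solution. We show in Appendix D that $h^1$ is a simple fold with weights

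$$\alpha_i=\frac{\mu_i^2}{\sum_j\mu_j^2}<\frac3n. \tag{5}$$

In this section $a_b$, $W_t$ and $\hat s_t$ refer to the weights (5), whatever the value of $c$. We measure the mean error $E_t=\frac1n\|h^c-x^t\|_1$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all $n$, all batches, all orders and all $c\in(0,1]$, IGN started at $x^0=\mathbf 1$ is well defined and*

$$C^{-1}\hat s_t-2\sqrt{1-c}\ \le\ E_t\ \le\ C\hat s_t\qquad\text{for all }t\ge0 .$$

The constant produced by the proof is large, and we have not optimized it. Proposition 1 and (5) now give the number of epochs.

**Corollary 2.** *In the setting of Theorem 3, use the cyclic order and batches of size at most $k$. Let $0<\varepsilon\le1$ and $\varepsilon\ge\sqrt{1-c}$. The least $T$ with $E_{Tm+1}\le\varepsilon$ is*

$$\frac{\ln(1/\varepsilon)}{\ln(1/\rho(a))}+O(1),\qquad\text{where}\quad\frac13<\rho(a)\le\min\Big\{\frac12,\ \frac13+\frac{3k}n\Big\}.$$

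*The $O(1)$ term is bounded by an absolute constant. For GN we have $\rho(a)=1/2$.*

In this range, the ratio of the epoch counts of IGN and GN tends to $\ln2/\ln3\approx0.63$ as $k/n\to0$ and $\varepsilon\to0$.

We next extend the lower bound beyond IGN. Consider a method that first receives the values and gradients of all $P_i^c$ at $p^0=\mathbf 1$. At iteration $t$ it chooses a point $p^{t+1}$ and a batch $i_t$ by any rule, and receives the values and gradients of that batch at $p^{t+1}$.

**Definition 1.** The method is *certified* if, for every $t$, we have $p^{t+1}\le x$ for every fixed point $x$ of every map $Q:\mathbb R^n\to\mathbb R^n$ whose components are convex, nondecreasing, and consistent with the answers received before $p^{t+1}$ was chosen.

In other words, the answers, convexity and monotonicity must prove that each iterate is a lower bound on the solution. Memory, computation and randomization are unrestricted.

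**Theorem 4.** *On the H-equation with $c\in(0,1]$ and starting point $\mathbf 1$, IGN is certified. Every certified method satisfies $p^t\le x^t\le h^c$ for all $t$, where $x^t$ is the IGN iterate for the order that the method chose. In particular, for an absolute constant $C$,*

$$\frac1n\|h^c-p^{t+1}\|_1\ge C^{-1}3^{-W_t}-2\sqrt{1-c}.$$

## 5 Related Work

Table 1 compares convergence factors at simple folds. The cited results have their own conditions on the initialization.

**Table 1.** Factors per pass over the equations. The last column indicates whether each pass evaluates all gradients.

| Method | Factor | Gradients |
|---|---|---|
| Chord method [5] | sublinear | no |
| Broyden's method, under additional hypotheses [6, 13] | $(\sqrt5-1)/2$ | no |
| Newton / GN [4, 8, 17] | $1/2$ | yes |
| Cyclic IGN, $m\ge2$ positive weights (this work) | in $[\rho_m,1/2)$ | yes |
| Cyclic IGN, equal weights (this work) | $\rho_m\downarrow1/3$ | yes |
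| Cyclic IGN, weights of both signs (this work) | may diverge | yes |

The cone of starting points and the elimination used in Lemma 1 come from the theory of Newton's method at singular roots [4, 8, 17]. For Newton's method the reduced iteration is $s\mapsto s/2$. For IGN it has memory, and its analysis is the main new step here.

Modified steps can give superlinear convergence at singular roots [9, 11], and Anderson acceleration has also been analyzed there [3]. Our lower bounds do not contradict these results, because they concern only IGN and certified methods.

The monotone convergence of Newton's method on convex systems is classical [15]. Esparza, Kiefer and Luttenberger [7] proved that it eventually gains one bit per iteration on strongly connected positive polynomial systems. They also studied a variant that takes tangent planes at different points and is at least as fast. We use comparison arguments of this kind, together with the standard eigenvector method for monotone homogeneous maps [12]. The moment identity and the singularity of the H-equation are also classical [2, 10], and we reprove the discrete versions that we need.

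Incremental Gauss–Newton iterations of Kalman filter type were analyzed in [1]. The superlinear rates for incremental Newton-type methods in [14, 16, 19] assume a nonsingular Hessian or Jacobian. The recent lower bounds of Yudin and Gasnikov [18] concern global complexity and count linearizations of the whole system. We know of no earlier rate for IGN at a singular root.

## 6 Conclusion

At a simple fold with positive weights, IGN loses superlinear convergence but, in cyclic order, is strictly faster than GN per epoch. Among orders that visit each batch once per epoch, the sharp limit is $1/3$. With mixed signs it can diverge where GN converges. On the H-equation the bounds hold with absolute constants, and IGN is optimal among certified methods that use the same order.

We have not treated overdetermined systems or null spaces of higher dimension. It also remains to find the best order when heavy batches may be visited more often than light ones.

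# Appendix

Appendix A analyzes the reduced iteration. Appendix B proves Lemma 1 and Theorem 1, and Appendix C proves Theorem 2. Appendix D treats the H-equation.

## A The Reduced Iteration and Its Properties

The weights are positive throughout this section.

### A.1 Basic Identities

For a nonnegative table $\zeta\ne0$, put

$$D=\sum_ba_b\zeta_b,\qquad N=\sum_ba_b\zeta_b^2,\qquad M=\max_b\zeta_b,\qquad\phi=\Phi(\zeta),\qquad Y=\frac D\phi=\frac{2D^2}N .$$

Since $D^2\le N\le MD$, we have $Y\le2$ and

$$a_{\min}M/2\le D/2\le\phi\le M/2. \tag{6}$$

The equation $N=2D\phi$ can also be written as

$$\sum_ba_b(\zeta_b/\phi-1)^2=1. \tag{7}$$

Replace the entry $\zeta_b=r\phi$ by $\phi$, and mark the new quantities with primes. Expanding $2D'\phi-N'$ and using $N=2D\phi$ gives

$$D-D'=a_b(r-1)\phi,\qquad 2D'(\phi-\phi')=a_b(r-1)^2\phi^2. \tag{8}$$

Hence $p:=\phi/\phi'\ge1$, and

$$Y'-\frac{D'}\phi=\frac{a_b}2(r-1)^2p,\qquad Y'-Y=\frac{a_b}2(r-1)^2p-a_b(r-1). \tag{9}$$

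Let $\Psi(\zeta)$ be the unique $s>0$ with $\sum_ba_b(\zeta_b/s-1)_+^2=1$. The function $\Psi$ is nondecreasing in each entry and homogeneous of degree one.

Call a table *descending* if $\Phi(\zeta)\le\min_b\zeta_b$. By (7), $\Phi=\Psi$ on descending tables. Since $\phi'\le\phi$, iteration (4) preserves this property, and any table becomes descending once every entry has been refreshed. The table $\mathbf 1$ is descending. Therefore $\hat s_t$ is also generated by the monotone map $\Psi$.

### A.2 Proof of Lemma 2

We have $V=\sum_ba_b\ln\zeta_b+Y/3$. By (9) and $p\ge1$,

$$V(\zeta')-V(\zeta)\ge-a_b\ln r+\frac{a_b}6(r-1)(r-3).$$

The first claim follows from

$$\frac{(r-1)(r-3)}6=\frac{(r-3)^2}6+\frac r3-1\ge\frac{(r-3)^2}6+\ln\frac r3 .$$

By (6), the weighted AM–GM inequality and $Y\le2$,

$$\Phi(\zeta)\ge\tfrac12\prod_b\zeta_b^{a_b}\ge\tfrac12e^{V(\zeta)-2/3}. \tag{10}$$

Since $V(\mathbf 1)=2/3$, summing the first claim over the iterations gives the second. ∎

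### A.3 Proof of Proposition 1

**Part I: a self-similar orbit.** Let $F$ map a table to the table one cyclic epoch later. By (6), $F$ is continuous on the unit simplex, has positive values, and at least halves the largest entry. Brouwer's theorem, applied to $F/\|F\|_1$, gives a positive table $\bar\zeta$ with $F(\bar\zeta)=\rho\bar\zeta$ and $0<\rho\le1/2$.

Put $q=1/\rho$. By homogeneity, the orbit of $\bar\zeta$ satisfies $\bar\zeta^{t+m}=\rho\bar\zeta^t$ and $\bar s_{t+m}=\rho\bar s_t$. All its tables are therefore descending, and every step has $r=q$.

Normalize $\bar s_1=1$. Then $1\le\bar\zeta_b=q\bar s_b\le q$, so $\rho\bar\zeta\le\mathbf 1\le\bar\zeta$. Monotonicity of $\Psi$ gives $\rho\bar s_t\le\hat s_t\le\bar s_t$ for $t\ge1$. At $t=Tm+1$ this is the first claim, which determines $\rho$ uniquely.

**Part II: the lower bound on $\rho$.** Along this orbit, let $p_b$ and $u_b$ be the values of $p$ and $(D-D')/D'$ at the step that refreshes batch $b$. By (8), we have $u_b>0$ and

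$$\frac1{p_b}=1-\frac{q-1}2u_b,\qquad\prod_bp_b=\prod_b(1+u_b)=q .$$

Let $\lambda=q^{1/m}$ and let $\bar u$ be the mean of the $u_b$. The AM–GM inequality gives

$$\lambda\le1+\bar u,\qquad\frac1\lambda\le1-\frac{q-1}2\bar u .$$

Eliminating $\bar u$ yields $(q-1)\lambda\le2$. This is $\rho+2\rho^{1+1/m}\ge1$, so $\rho\ge\rho_m$ and $q<3$.

For equal weights, take $\lambda=\rho_m^{-1/m}$. Summing geometric series gives

$$\Phi(\lambda^m,\dots,\lambda)=\frac{\lambda(\lambda^m+1)}{2(\lambda+1)}=1 .$$

By symmetry and homogeneity, this table generates a self-similar orbit with factor $\rho_m$. Part I then gives $\rho(a)=\rho_m$.

**Part III: the upper bounds on $\rho$.** The quantity $Y$ is periodic along the self-similar orbit. Summing (9) over an epoch gives

$$\sum_ba_bp_b=\frac2{q-1}. \tag{11}$$

If $m\ge2$, then $1<p_b<q$ for all $b$. Thus $q(q-1)>2$, which means $\rho<1/2$.

The tables are descending, so $D'/\phi\ge1$ and $p_b=Y'\phi/D'\le2$. The first identity in (9) then gives

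$$p_b-1\le\tfrac12a_b(q-1)^2p_b\le4a_b .$$

With $S=\sum_ba_b^2$, equation (11) yields $2/(q-1)\le1+4S$. Hence $\rho\le(1+4S)/(3+4S)\le1/3+S$. ∎

## B The Convergence Analysis at a Fold

We translate so that $x^*=0$. Constants in this section depend only on $f$ and the batches.

### B.1 Proof of Lemma 1

Put $A=J(0)$ and $H_i=\nabla^2f_i(0)$. System (2) reads $(A+B)x=u$. For $i\in\mathcal S_b$, Taylor's theorem gives the $i$-th row of $B$ and the $i$-th entry of $u$ as

$$(g_i(z_b)-g_i(0))^\top=\zeta_bv^\top H_i+O(\eta M),$$

$$g_i(z_b)^\top z_b-f_i(z_b)=\tfrac12\zeta_b^2\,v^\top H_iv+O(\eta M^2).$$

Thus $\|B\|=O(M)$, $\|u\|=O(M^2)$, and

$$w^\top Bv=2D+O(\eta M),\qquad w^\top u=N+O(\eta M^2).$$

Write $x=sv+y$ with $y\perp v$, and let $\Pi$ be the orthogonal projector onto $w^\perp$. Projecting the system gives $(A+\Pi B)y=\Pi(u-sBv)$. The map $A:v^\perp\to w^\perp$ is invertible. For small $\eta$, the projected system therefore has the unique solution $y=y_0+sy_1$, where $y_0=O(M^2)$ and $y_1=O(M)$ do not depend on $s$.

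The remaining equation is $w^\top B(sv+y)=w^\top u$. It becomes

$$s\,\big(2D+O(\eta M)\big)=N+O(\eta M^2).$$

Since $D\ge a_{\min}M$ and $N\ge a_{\min}M^2$, it has the unique solution $s=\Phi(\zeta)(1+O(\eta))$. Finally, $y=O(M^2)=O(s^2)$ by (6). ∎

### B.2 Proof of Theorem 1

Replacing $v$ by $-v$ does not change the weights, so we assume $s_0=s(x^0)>0$. Let $M_t=\max_b\zeta_b^t$ and $\gamma=a_{\min}^2/108$.

**Part I: the iteration is well defined.** We show by induction that each stored point is either $x^0$ or satisfies $0<s\le s_0$ and $\|y\|\le C_0s^2$.

Suppose this holds at time $t$. If $x^0$ is still stored, then $M_t=s_0$. In all cases, the number $\eta$ in Lemma 1 is therefore at most $(2+C_0)\theta M_t/s_0$. For sufficiently small $\theta\le1/2$, the lemma applies and gives

$$s_{t+1}=\Phi(\zeta^t)e^{\epsilon_t},\qquad|\epsilon_t|\le\gamma M_t/s_0\le\gamma. \tag{12}$$

In particular,

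$$0<s_{t+1}\le\tfrac43\Phi(\zeta^t)\le\tfrac23M_t. \tag{13}$$

Together with the bound on $y$ in Lemma 1, this completes the induction.

**Part II: the lower bound.** We have $|\partial\ln Y/\partial\ln\zeta_b|\le2$ and $Y\le2$, so $|\partial V/\partial\ln\zeta_b|\le3$. Put

$$\tilde V_t=V(\zeta^t)-\frac{D_t}{12s_0},\qquad b=i_t,\qquad r=\frac{\zeta_b^t}{\Phi(\zeta^t)},$$

where $D_t$ is the value of $D$ at $\zeta^t$. Lemma 2 gives

$$\tilde V_{t+1}-\tilde V_t+a_b\ln3\ \ge\ \frac{a_b}6(r-3)^2-3|\epsilon_t|+\frac{D_t-D_{t+1}}{12s_0}.$$

The right side is nonnegative in both of the following cases.

- If $r\le2$, it is at least $a_b/6-3\gamma-a_b/12\ge0$.
- If $r>2$, then (13) and (6) give $D_t-D_{t+1}\ge\frac23a_b\Phi(\zeta^t)\ge a_{\min}^2M_t/3$. The last term is then at least $3\gamma M_t/s_0\ge3|\epsilon_t|$.

Summing over the iterations gives $V(\zeta^t)\ge\ln s_0+\frac23-\frac1{12}-W_t\ln3$. By (10) and (12),

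$$s_{t+1}\ge\tfrac12e^{-1/12-1/108}\,3^{-W_t}s_0\ge0.45\cdot3^{-W_t}s_0 .$$

Since $\|x^{t+1}\|\ge s_{t+1}$ and $\|x^0\|\le1.35\,s_0$, statement (a) follows.

**Part III: the cyclic rate.** By (13), $M_t$ is nonincreasing and $M_{t+m}\le\frac23M_t$. Thus $x^t\to0$, $\|x^t\|/s_t\to1$ and $\sum_t|\epsilon_t|<\infty$.

First consider the exact cyclic iteration (4), started from any positive table at any point of the cycle. After $m$ steps the table is descending and its oldest entry is the largest. The next step therefore has $r\ge2$ by (6). By (8) and $D'/\phi\le Y'\le2$, this step has $1-1/p\ge a_{\min}/4$. Hence after $m+1$ steps every entry is at least $(1+a_{\min}/4)\Phi$.

The function $\ln\Phi$ is $3$-Lipschitz in $\ln\zeta$ for the maximum norm. Compare $\zeta^t$ with the exact orbit started at $\zeta^{t-m-1}$. Since $\epsilon_t\to0$, we obtain for all large $t$ and all $b$

$$1+a_{\min}/8\le\zeta_b^t/\Phi(\zeta^t)\le2/a_{\min}. \tag{14}$$

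The self-similar orbit of Appendix A.3 satisfies (14) as well.

Put $\delta_t=\ln(s_t/\bar s_t)$. Subtract the identities (7) for $\zeta^t$ and $\bar\zeta^t$, and apply the mean value theorem to $u\mapsto(e^u-1)^2$. On the range given by (14), its derivative lies between two positive constants. Therefore, for some $\omega>0$ and all large $t$,

$$\delta_{t+1}=\sum_{j=0}^{m-1}\omega_{t,j}\delta_{t-j}+\epsilon_t,\qquad\omega_{t,j}\ge\omega,\qquad\sum_j\omega_{t,j}=1 .$$

Let $\delta_t^+$ and $\delta_t^-$ be the maximum and minimum of $\delta_{t-m+1},\dots,\delta_t$. Then $\delta^+_{t+1}\le\delta^+_t+|\epsilon_t|$ and $\delta^-_{t+1}\ge\delta^-_t-|\epsilon_t|$. By summability, these sequences have finite limits $\delta^+\ge\delta^-$. Moreover,

$$\delta_{t+1}\le\delta_t^+-\omega(\delta_t^+-\delta_t^-)+|\epsilon_t| .$$

Taking the upper limit gives $\delta^+=\delta^-$. So $\delta_t$ converges, and $s_{t+m}/s_t\to\rho(a)$. ∎

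## C The Proof of Theorem 2

On system (3), a GN step maps $(s,y)$ to $(s/2,0)$. For IGN, put $D=\sum_i\kappa_i\zeta_i$ and $N=\sum_i\kappa_i\zeta_i^2$. A step is well defined exactly when $D\ne0$, and it then produces $s=N/(2D)$. This rule commutes with multiplication by any nonzero scalar, so it suffices to treat $s_0=1$.

For a small $\epsilon>0$, consider the open family

$$\kappa=\big(-\beta_1,\ (2+\epsilon_1)\beta_1,\ -\beta_2,\ (2+\epsilon_2)\beta_2\big),\qquad\tfrac12<|\beta_j|<2,\qquad\tfrac\epsilon2<\epsilon_j<2\epsilon .$$

The equations form the pairs $(1,2)$ and $(3,4)$. All implied constants below are absolute.

**Part I: an invariant region.** Suppose the pair $(i,i+1)$, with parameters $\beta_j,\epsilon_j$, is about to be refreshed. Let $(l,l+1)$ be the other pair, and let $S=N/(2D)\ne0$. Assume

$$|\zeta_l|,\ |\zeta_{l+1}|\le\epsilon^{3/4}|S|,\qquad|\zeta_{i+1}|,\ |\kappa_l\zeta_l+\kappa_{l+1}\zeta_{l+1}|\le\epsilon^{5/4}|S|. \tag{15}$$

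After $\zeta_i$ is set to $S$, we have

$$D=-\beta_jS\,(1+O(\epsilon^{5/4})),\qquad N=-\beta_jS^2(1+O(\epsilon^{3/2})).$$

So $\zeta_{i+1}$ is set to $\frac S2(1+O(\epsilon^{5/4}))$. Now both the contribution of this pair to $D$ and the whole sum $D$ have the form $\beta_jS(\epsilon_j/2+O(\epsilon^{5/4}))$. Also $N=\beta_jS^2(-1/2+O(\epsilon))$.

For small $\epsilon$, both denominators are nonzero, and the next value is

$$S'=-\frac S{2\epsilon_j}\big(1+O(\epsilon^{1/4})\big),\qquad\text{so}\quad|S|\le5\epsilon|S'| .$$

The two new entries are at most $5\epsilon|S'|$ in absolute value. Their contribution to $D$ is $O(\epsilon^2|S'|)$, and $|\zeta_{l+1}|\le5\epsilon^{7/4}|S'|$. Hence (15) holds again for $S'$, with the pairs exchanged. Once (15) holds, all later steps are well defined and $|s_t|\to\infty$.

**Part II: entering the region.** Write $\epsilon=8\sigma^2$ with $\sigma>0$. Choose $\epsilon_1=\epsilon_2=\epsilon$, $\beta_1=1$ and $\beta_2=-1+\sigma/(1+\epsilon)$. Then $\sum_i\kappa_i=\sigma$, and

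$$s_1=\frac12,\qquad s_2=\frac{\sigma+3/4}{2\sigma+1}.$$

For the table $(s_1,s_2,1,1)$, direct substitution gives

$$D=\frac{2\sigma^2-\epsilon(\sigma+1/4)}{2\sigma+1}=-\frac{8\sigma^3}{2\sigma+1},\qquad N=-\frac18+O(\sigma).$$

Thus $S=s_3$ has exact order $\epsilon^{-3/2}$, while all entries are $O(1)$. For small $\epsilon$, condition (15) holds with strict inequalities. By continuity, the first three steps remain well defined and (15) remains true for all $\kappa$ in a neighborhood of this choice. ∎

## D The Analysis of the H-Equation

### D.1 The Solution and Its Weights

Let $\bar x$ denote the mean of the entries of $x$. Since $K_{ij}+K_{ji}=1/(2n)$, we have $x^\top Kx=n\bar x^2/4$.

The simultaneous iteration $x_i\leftarrow1+cx_i(Kx)_i$ from $0$ is increasing, and it maps the mean $\bar x$ to $1+c\bar x^2/4$. It therefore converges to the least positive solution $h^c$. This solution is nondecreasing in $c$, exceeds $\mathbf 1$, and has mean $2/(1+\sqrt{1-c})$.

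Write $h=h^1$. Since $\bar h=2$,

$$\sum_jK_{ji}h_j=1-(Kh)_i=1/h_i. \tag{16}$$

The left side is at least $\sum_j\mu_j/(4n)=1/8$, so $1<h_i\le8$.

The derivative of $P^1$ at $h$ is the positive matrix $G$ with entries $h_i^2K_{ij}$. Put $\tilde v_i=\mu_ih_i$ and $\tilde w_i=1/h_i$. From (16) and $K_{ij}\mu_j=\mu_iK_{ji}$ we get

$$(K\tilde v)_i=\mu_i/h_i,\qquad G\tilde v=\tilde v,\qquad\tilde w^\top G=\tilde w^\top .$$

By the Perron–Frobenius theorem, $I-G$ has rank $n-1$. Moreover,

$$\tilde w_i\,\tilde v^\top\nabla^2P_i^1(h)\tilde v=2h_i^2(K\tilde v)_i^2=2\mu_i^2 .$$

Since $\sum_j\mu_j^2=(4n^2-1)/(12n)$, this proves Assumption 1 and (5). It also gives $\mu_i^2/n\le\alpha_i\le4\mu_i^2/n$.

### D.2 Monotonicity

Let $\psi(u)=1/(1-u)$ and $\ell(u,u')=\psi(u)+\psi'(u)(u'-u)$. The tangent of $P_i^c$ at $z$ is

$$L_i^c(z;x)=\ell\big(c(Kz)_i,\ c(Kx)_i\big).$$

Differentiation shows that

$$\ell\text{ is nondecreasing in both arguments on }\{u\le u'<1\}. \tag{17}$$

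Let $\mathcal L^t$ be the affine map with components $L_i^c(z_b^t;\cdot)$ for $i\in\mathcal S_b$. Equation (2) says that $x^{t+1}=\mathcal L^t(x^{t+1})$.

**Lemma 3.** *For every $c\in(0,1]$ and every order, IGN is well defined and $\mathbf 1=x^0\le x^1\le\dots<h^c$. Moreover, $\mathcal L^t(x)\le x$ implies $x^{t+1}\le x$.*

*Proof.* Suppose that $x^0\le\dots\le x^t<h^c$ and $\mathcal L^t(x^t)\ge x^t$. This holds for $t=0$.

The linear part $B$ of $\mathcal L^t$ satisfies $0<B<G$. Hence $B\tilde v<\tilde v$, so $(I-B)^{-1}=\sum_jB^j\ge I$. For every $x$,

$$x-x^{t+1}=(I-B)^{-1}\big(x-\mathcal L^t(x)\big).$$

This proves the last claim. Taking $x=x^t$ gives $x^{t+1}\ge x^t$. Taking $x=h^c$ and using the strict convexity of $\psi$ gives $x^{t+1}<h^c$.

Finally, each refreshed equation has $P_i^c(x^{t+1})\ge\mathcal L_i^t(x^{t+1})=x_i^{t+1}$. Thus $\mathcal L^{t+1}(x^{t+1})\ge x^{t+1}$, which completes the induction. ∎

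**Lemma 4.** *Let $x^t$ and $\tilde x^t$ be the iterates for the parameters $c$ and $1$, with the same order. Put $\Delta=h-h^c$. Then $x^t\le\tilde x^t\le x^t+\Delta$ for all $t$.*

*Proof.* The claim holds at $t=0$. Assume it holds up to time $t$. Fix an equation $i$, and let $z$ and $\tilde z$ be its stored points in the two runs.

Since $0\le z\le\tilde z\le\tilde x^{t+1}$, property (17) gives

$$L_i^c(z;\tilde x^{t+1})\le L_i^1(\tilde z;\tilde x^{t+1})=\tilde x_i^{t+1}.$$

Lemma 3 then yields $x^{t+1}\le\tilde x^{t+1}$.

For the other inequality, put $e=h^c-z$, $e'=h^c-x^{t+1}$ and $\lambda=(Ke')_i/(Ke)_i\in(0,1]$. A direct computation shows that, for $c'\in\{c,1\}$,

$$h_i^{c'}-L_i^{c'}(h^{c'}-e;\,h^{c'}-e')=h_i^{c'}\big(\lambda\omega+(1-\lambda)\omega^2\big),\qquad\omega=\frac{c'h_i^{c'}(Ke)_i}{1+c'h_i^{c'}(Ke)_i}.$$

The right side is nondecreasing in $c'$, and it equals $e_i'$ at $c'=c$. Thus $L_i^1(z+\Delta;x^{t+1}+\Delta)\le x_i^{t+1}+\Delta_i$.

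Since $\tilde z\le z+\Delta\le x^{t+1}+\Delta<h$, property (17) lets us replace $z+\Delta$ by $\tilde z$ in this inequality. Lemma 3 then gives $\tilde x^{t+1}\le x^{t+1}+\Delta$. ∎

### D.3 Proof of Theorem 3

The mean of $\Delta$ is at most $2\sqrt{1-c}$. By Lemma 4, it suffices to treat $c=1$. Below, $C$ denotes absolute constants that may change from line to line, and $\|u\|_\alpha^2=\sum_i\alpha_iu_i^2$.

**Part I: coordinates.** Define $R_{ij}=h_ih_jK_{ji}$ and $\pi_j=2\mu_j/n$. By (16), $R$ is a stochastic matrix. The products $\pi_iR_{ij}$ are symmetric in $i$ and $j$, so $\pi$ is a stationary distribution. From $1\le h_i\le8$ we get

$$\frac{\pi_j}8\le R_{ij}\le\min\Big\{\frac{32}n,\ \frac{16\pi_j}{\mu_i}\Big\}. \tag{18}$$

For an iterate $x$, put

$$\xi_j(x)=\frac{h_j-x_j}{\mu_jh_j},\qquad\sigma(x)=R\,\xi(x),\qquad s(x)=\pi^\top\xi(x)=\pi^\top\sigma(x).$$

In this proof, this coordinate $s$ replaces the one of Section 2. By Lemma 3, all three quantities are positive and nonincreasing along the iteration. With $s_t=s(x^t)$, we have $E_t/4\le s_t\le2E_t$ and $E_0=1$.

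We have $K_{jl}\le\sqrt{\mu_j/\mu_l}/(4n)$ and $\frac1n\sum_l\mu_l^{-1/2}\le2$. Therefore $h_j-1=h_j(Kh)_j\le32\sqrt{\mu_j}$. By (18), $\sigma_i(\mathbf 1)\le C$, and the same bound holds for every iterate.

Fix $t$. Write $\xi,\sigma,s$ for the values at $x^{t+1}$. For $i\in\mathcal S_b$, put

$$\tau_i=\sigma_i(z_b^t)\ge\sigma_i,\qquad\zeta_b=s(z_b^t),\qquad r_b=\zeta_b/s\ge1 .$$

Applying (18) to the nonnegative vectors $\xi$ and $\xi(z_b^t)-\xi$ gives

$$\frac s8\le\sigma_i\le\frac{16s}{\mu_i},\qquad\frac{\zeta_b-s}8\le\tau_i-\sigma_i\le\frac{16(\zeta_b-s)}{\mu_i}. \tag{19}$$

Since $h_i(K(h-x))_i=\mu_i\sigma_i(x)$, we have

$$\frac{h_i-P_i^1(x)}{\mu_ih_i}=\frac{\sigma_i(x)}{1+\mu_i\sigma_i(x)}.$$

Linearizing at $\tau_i$ turns (2) into $\xi_i=(\sigma_i+\mu_i\tau_i^2)/(1+\mu_i\tau_i)^2$. Equivalently,

$$\xi_i-\sigma_i=\mu_is^2(X_i^2-U_i^2), \tag{20}$$

where

$$X_i=\frac{\tau_i-\sigma_i}{s(1+\mu_i\tau_i)\sqrt{1+\mu_i\sigma_i}},\qquad U_i=\frac{\sigma_i}{s\sqrt{1+\mu_i\sigma_i}}.$$

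Multiplying (20) by $\pi_i$ and summing gives

$$\|X\|_\alpha=\|U\|_\alpha. \tag{21}$$

**Part II: the vector $\sigma$ is nearly constant.** By (21), (19) and $\sum_i\alpha_i/\mu_i^2\le4$, we have $\|\tau\|_\alpha\le C\|\sigma\|_\alpha\le Cs$.

At most $2ns^{2/3}$ indices $j$ have $\mu_j\le s^{2/3}$. Splitting the sum at this threshold and using $\tau_j\le C$ gives

$$\frac1n\sum_j\mu_j\tau_j^2\le Cs^{4/3}+s^{-2/3}\|\tau\|_\alpha^2\le Cs^{4/3}.$$

Equation (20) implies $|\xi_j-\sigma_j|\le\mu_j\tau_j^2$. By (18), it follows that $\|R(\xi-\sigma)\|_\infty\le Cs^{4/3}$.

The lower bound in (18) shows that $R$ multiplies the oscillation $\max_iu_i-\min_iu_i$ of any vector $u$ by at most $7/8$. Since $\sigma=R\sigma+R(\xi-\sigma)$ and $s=\pi^\top\sigma$, we obtain

$$|\sigma_i-s|\le Cs^{4/3}.$$

This holds for every iterate, including $x^0$ because $s_0\ge1/4$. Hence also $|\tau_i-\zeta_b|\le C\zeta_b^{4/3}$.

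**Part III: an approximate form of (7).** Part II gives $|U_i-1|\le Cs^{1/3}$ and

$$|X_i-(r_b-1)|\le Cr_b\zeta_b^{1/3}\le C(r_b-1)\zeta_b^{1/3}+Cs^{1/3}. \tag{22}$$

The last step follows by treating $r_b\ge2$ and $r_b<2$ separately.

By (19), $r_b-1\le CX_i$. Inserting this in (22) gives $r_b-1\le X_i(1+C\zeta_b^{1/3})+Cs^{1/3}$. Then (21) yields

$$\bigg(\sum_ba_b\frac{(r_b-1)^2}{(1+C\zeta_b^{1/3})^2}\bigg)^{1/2}\le1+Cs^{1/3}.$$

In the other direction, (21) and (22) give

$$\Lambda:=\Big(\sum_ba_b(r_b-1)^2(1+C\zeta_b^{1/3})^2\Big)^{1/2}\ge1-Cs^{1/3}.$$

We also need a bound when $s$ is not small. By (19), (21), $\tau_i\le C$ and the Cauchy–Schwarz inequality,

$$s^2\le C\|\tau-\sigma\|_\alpha^2\le C\sum_i\alpha_i(\tau_i-\sigma_i)\le Cs\sum_b\sum_{i\in\mathcal S_b}\frac{\alpha_i(r_b-1)}{\mu_i}\le Cs\Lambda .$$

So $\Lambda\ge s/C$. Together the two bounds give $\Lambda\ge1/(1+Cs^{1/3})$.

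Since $s\le\zeta_b\le2$, the factors $1+Cs^{1/3}$ can be absorbed into the sums. There is thus an absolute constant $\Gamma$ such that

$$\sum_ba_b\frac{(r_b-1)^2}{(1+\Gamma\zeta_b^{1/3})^2}\ \le\ 1\ \le\ \sum_ba_b(r_b-1)^2(1+\Gamma\zeta_b^{1/3})^2. \tag{23}$$

**Part IV: comparison with the reduced iteration.** Define the increasing functions

$$\chi_-(s)=\frac s{(1+\Gamma s^{1/3})^3},\qquad\chi_+(s)=s\,e^{3\Gamma s^{1/3}}.$$

Let $\zeta=rs$ with $r\ge1$. Convexity of the cube on $[0,\infty)$ gives

$$1\le\frac{\chi_-(\zeta)}{\chi_-(s)}=\bigg(\frac{r^{1/3}+\Gamma\zeta^{1/3}}{1+\Gamma\zeta^{1/3}}\bigg)^3\le1+\frac{r-1}{1+\Gamma\zeta^{1/3}}.$$

The inequality $3(\zeta^{1/3}-s^{1/3})\ge\zeta^{-2/3}(\zeta-s)$ gives

$$\frac{\chi_+(\zeta)}{\chi_+(s)}\ge r\big(1+\Gamma\zeta^{-2/3}(\zeta-s)\big)=1+(r-1)(1+\Gamma\zeta^{1/3}).$$

Apply $\chi_\pm$ to tables entrywise. By (23) and the definition of $\Psi$,

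$$\chi_-(s_{t+1})\ge\Psi(\chi_-(\zeta^t)),\qquad\chi_+(s_{t+1})\le\Psi(\chi_+(\zeta^t)).$$

The map $\Psi$ is monotone and homogeneous, and it generates $\hat s_t$. Induction therefore gives

$$\chi_-(s_0)\,\hat s_t\le\chi_-(s_t)\le s_t\le\chi_+(s_t)\le\chi_+(s_0)\,\hat s_t .$$

Since $1/4\le s_0\le2$ and $E_t/4\le s_t\le2E_t$, the theorem follows. ∎

### D.4 Proof of Theorem 4

Let $Q$ have convex components and be consistent with the answers that IGN received before computing $x^{t+1}$. Then $Q\ge\mathcal L^t$. Every fixed point $x$ of $Q$ thus satisfies $\mathcal L^t(x)\le x$, and Lemma 3 gives $x^{t+1}\le x$. So IGN is certified.

Now fix a run of a certified method, and assume $p^j\le x^j$ for all $j\le t$. Let $Q_i$ be the maximum of all tangents of $P_i^c$ that the method has received. This function is convex and nondecreasing. Near each of its query points, it lies between the tangent at that point and $P_i^c$. It therefore has the same value and gradient there as $P_i^c$.

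Each point at which the method has queried an equation $i\in\mathcal S_b$ is at most $z_b^t$, by the induction hypothesis and Lemma 3. Also $z_b^t\le x^{t+1}$. Property (17) gives

$$Q(x^{t+1})\le\mathcal L^t(x^{t+1})=x^{t+1}.$$

Furthermore, $Q(\mathbf 1)=P^c(\mathbf 1)\ge\mathbf 1$. The continuous nondecreasing map $Q$ thus sends the box $[\mathbf 1,x^{t+1}]$ into itself and has a fixed point there. Definition 1 now forces $p^{t+1}\le x^{t+1}$.

This completes the induction. The error bound follows from Theorem 3 and Lemma 2. ∎
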